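# A Perimeter Law for Haar Nuclear Norm Robust PCA on Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Haar nuclear norm (HNN) of Xu et al. is meant to exploit both low rank and smoothness. This paper asks how many outliers it can remove exactly from a piecewise constant image. We consider images with $n$ pixels and $S\gg\log n$ bands, mixed from a fixed set of continuous spectra. The outliers have random positions and signs, and their density $\rho\gg S\log n/n$ is bounded away from one. For arbitrary abundance maps, we determine asymptotically both endpoints of the interval of tuning parameters that give exact recovery. For piecewise constant images, the breakdown density has order $\min\{1,\ell S/n\}$, where $\ell$ is a discrete *perimeter*, provided $\ell\gg\log n$. For the plain nuclear norm, an *area* takes the place of $\ell$. On an $m\times m$ image with $S\ll m$ and one straight edge cutting the Haar blocks, HNN breaks down at a density of order $S/m$, while the nuclear norm corrects every fixed density below one. When each material covers a constant share of the image, a norm within a factor $1+O(S^{-1/2})$ of HNN removes this defect.

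**Index Terms:** robust principal component analysis, Haar nuclear norm, hyperspectral image denoising, phase transition.

## I. Introduction

Impulse noise in a hyperspectral image is commonly removed by robust principal component analysis (RPCA). Unfold the clean image into a matrix $X_0\in\mathbb R^{n\times S}$ with one row per pixel. Given $M=X_0+E_0$, one solves

$$\min_X\ f(X)=R(X)+\lambda\|M-X\|_1,\tag{1}$$

where $R$ is a regularizer and $\lambda>0$. The classical choice of $R$ is the nuclear norm (NN). Xu, Yu, Peng, Cao and Meng [1] proposed HNN, the sum of the nuclear norms of the four Haar subbands, in order to preserve fine detail. They report strong experiments and give an exact recovery theorem that assumes every subband is incoherent.

However, the subbands inherit the rank of an image and not its incoherence. In a scene made of homogeneous fields, the detail coefficients lie on the field boundaries, so fewer boundaries mean more coherent details. Does this only weaken the theorem, or does the method fail? We show that the method fails, locate the transition, and give a remedy. Under the mixing and outlier model of Section V, the contributions are as follows.

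(1) We find the sharp window of successful $\lambda$, for HNN and for NN, with no assumption on the spatial content. This gives an asymptotically exact breakdown density.

(2) For piecewise constant scenes, this density is governed by a perimeter for HNN and by an area for NN. When the regions are large and their boundaries short enough, HNN erases almost all the detail.

(3) We introduce an anchored HNN whose guarantee depends on the coherence of the image, not of its subbands.

## II. Related work

### A. Low-rank models

Candès et al. [2] proved exact recovery by NN-RPCA for a small constant outlier density. Ganesh et al. [3] reached every density below one for random signs. We use their outlier model and the least-squares dual certificates of [2], [3]. Chandrasekaran et al. [4] gave a sufficient interval for $\lambda$. Chen [5] gave evidence, based on planted clique, that joint incoherence cannot be dropped. The closest two-sided result that we know is by Vinayak, Oymak and Hassibi [6], who bound the successful $\lambda$ for the block matrices of graph clustering. Our endpoints match, and they cover general tall matrices in the mixing model.

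### B. Low-rank models with smoothness

Guarantees exist for correlated total variation [7], modified nuclear norms [8], HNN [1], and transformed tensor nuclear norms [9]. HNN is a case of the last after regrouping pixels. These guarantees are sufficient conditions with unspecified constants. In the notation below, [1] requires $\mu\lesssim S/\log^2n$ and a small density. In our model, $\mu\lesssim S$ is necessary and sufficient for a constant density. On the other hand, [1] allows growing rank and does not assume continuous spectra or random signs.

Removal of features according to their geometry is familiar from TV-$\ell_1$ denoising [10]. Our anchored norm is a sum of norms of the form studied in [8]. It resembles the smoothing $\operatorname{tr}(B^\top B+\gamma^2I)^{1/2}$ of [11], with $X^\top X$ in place of $I$.

## III. Preliminaries

### A. Matrix operations

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm, and $\|\cdot\|_0$ counts nonzero entries. The entrywise product is $\circ$. Let $Z=\operatorname{sgn}E_0$, let $\Omega$ be its support, and let $D$ be the indicator matrix of $\Omega^c$.

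### B. Haar wavelet transform

Partition the pixels into $2\times2$ blocks, each read row by row. The matrices $F_1,\dots,F_4\in\mathbb R^{n/4\times n}$ have one row per block, with respective entries

$$\tfrac12(1,1,1,1),\quad \tfrac12(1,-1,1,-1),\quad \tfrac12(1,1,-1,-1),\quad \tfrac12(1,-1,-1,1).$$

Both regularizers have the form

$$R(X)=\sum_{i=1}^k\|F_iX\|_*,\tag{2}$$

with $k=4$ for HNN, and with $k=1$, $F_1=I$ for NN. The matrices $P_i=F_i^\top F_i$ are orthogonal projections that sum to $I$. Each of their rows has $\ell_1$ norm one.

### C. Optimality conditions

More generally, let $R(X)=\sum_i\|\Phi_iX\|_*$, and take compact SVDs $\Phi_iX_0=U_i\Sigma_iV_i^\top$, with empty factors if $\Phi_iX_0=0$. By [12], the subgradients of $R$ at $X_0$ are

$$Y=\sum_i\Phi_i^\top(U_iV_i^\top+W_i),\qquad U_i^\top W_i=0,\quad W_iV_i=0,\quad \|W_i\|\le1.\tag{3}$$

Thus $X_0$ solves (1) if and only if one of them satisfies

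$$Y=\lambda Z\ \text{ on }\Omega,\qquad \|Y\|_\infty\le\lambda.\tag{4}$$

Suppose in addition that $\|W_i\|\le1-c$, and that $|Y|\le(1-c)\lambda$ off $\Omega$. Adding the subgradient inequalities for the two terms of $f$, as in [2], gives for every $H$

$$f(X_0+H)-f(X_0)\ge c\sum_i\|(I-U_iU_i^\top)\Phi_iH(I-V_iV_i^\top)\|_*+c\lambda\|D\circ H\|_1.\tag{5}$$

## IV. Haar Perimeter

### A. Motivation

**Definition 1 (Robustness Index).** For the regularizer (2) and $X_0\ne0$, set

$$\lambda_0=\min_{Y\in\partial R(X_0)}\|Y\|_\infty,\qquad \theta=\frac{k}{n\lambda_0^2},\qquad \mu=\frac nk\max_i\|U_i\|_{2,\infty}^2.$$

By (4), $\lambda_0$ is the smallest parameter at which (1) leaves the *clean* image unchanged. The number $\mu$ is the spatial coherence of the subbands.

Every subgradient has $\|Y\|_F^2=\sum_i\|F_iY\|_F^2\le kS$. For any $E_0$, condition (4) therefore implies

$$\lambda\ge\lambda_0,\qquad \lambda^2|\Omega|\le kS,\qquad\text{and hence}\qquad \frac{|\Omega|}{nS}\le\theta.\tag{6}$$

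The subgradients do not depend on the singular values. A weak detail subband contributes to $Y$ on the same scale as the approximation. If it lies on few blocks, its contribution has large entries, and $\theta$ is small.

### B. Haar perimeter

**Definition 2 (Label Scene).** A label scene is an image in which every pixel carries one of $r$ linearly independent spectra, called materials. Its area $a$ is the number of pixels of the rarest material present. Its Haar perimeter is

$$\ell=\min\{\|F_iX_0x\|_0:\ 1\le i\le4,\ x\in\mathbb R^S,\ F_iX_0x\ne0\}.$$

The vector $X_0x$ can be the indicator of any material. Hence $\ell\le a$, and if the boundary of some material cuts $b\ge1$ blocks, then $\ell\le b$. The same minimum with $I$ in place of $F_i$ equals $a$.

### C. Anchored Haar nuclear norm

**Definition 3 (Anchored HNN).** For $0<\gamma\le1$, set

$$R_\gamma(X)=\sum_{i=1}^4\left\|\begin{bmatrix}F_iX\\ \gamma X\end{bmatrix}\right\|_*.$$

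This is a norm. Since $\|X\|_*\le\|X\|_{\rm HNN}$, it lies between $\|X\|_{\rm HNN}$ and $(1+4\gamma)\|X\|_{\rm HNN}$.

## V. Theory of Recovery and Breakdown

We consider sequences of problems with $n\to\infty$ under three assumptions.

* **(A1) Linear mixing.** Fix linearly independent continuous functions $v_1,\dots,v_r$ on $[0,1]$. The image $X_0\ne0$ is deterministic, and its rows lie in the span $\mathcal V$ of the vectors $(v_j(s/S))_{s\le S}$. The mixing coefficients are arbitrary. In a label scene, these vectors are the materials.
* **(A2) Random outliers.** The entries of $Z$ are independent. Each equals $1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. The outlier magnitudes are arbitrary.
* **(A3) Dimensions.** We have $S/\log n\to\infty$, $\rho n/(S\log n)\to\infty$, and $\sup\rho<1$.

Fix $\epsilon\in(0,1)$. "With high probability" (whp) means with probability tending to one. Constants $c,C$ may depend on the spectra, on $\epsilon$, and on the constants in the hypotheses. All bounds are for large $n$.

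**Theorem 1 (Tuning Window).** *Assume (A1)–(A3), and let $R$ be HNN or NN. Put*

$$\lambda_-=\frac{\lambda_0}{1-\rho},\qquad \lambda_+=\sqrt{\frac{k}{\rho n}}.$$

*(a) If $\lambda$ is deterministic and $(1+\epsilon)\lambda_-\le\lambda\le(1-\epsilon)\lambda_+$, then whp $X_0$ is the unique solution of (1).*

*(b) Whp, $X_0$ solves (1) for no $\lambda$ outside $[(1-\epsilon)\lambda_-,(1+\epsilon)\lambda_+]$.*

*(c) The index satisfies $cS/\mu\le\theta\le kS/\mu$.*

Since $(\lambda_+/\lambda_-)^2=\theta(1-\rho)^2/\rho$, the window closes at the *breakdown density* $\rho^*$ defined by

$$\frac{\rho^*}{(1-\rho^*)^2}=\theta.\tag{7}$$

If $\rho/(1-\rho)^2\le(1-\epsilon)\theta$, some $\lambda$ succeeds whp. If $\rho/(1-\rho)^2\ge(1+\epsilon)\theta$, whp none does, even if it is chosen from the data.

**Theorem 2 (Perimeter Law).** *For label scenes satisfying (A1), with $S$ large,*

$$c\,\frac{\ell S}{n}\le\theta_{\rm HNN}\le16\,\frac{\ell S}{n},\qquad c\,\frac{aS}{n}\le\theta_{\rm NN}\le\frac{aS}{n}.$$

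The breakdown densities thus have orders $\min\{1,\ell S/n\}$ and $\min\{1,aS/n\}$. They exceed the lower limit in (A3) when $\ell\gg\log n$. Since $\ell\le a$, HNN gains at most a constant factor on label scenes, while its loss can be unbounded.

The next theorem describes the failure.

**Theorem 3 (Erasure of Details).** *Assume (A1)–(A3). Let $X_0$ be a label scene with $a\ge cn$, in which $b$ blocks contain more than one material, where $1\le b=o(n)$. Let $\lambda$ be deterministic, with $\lambda\sqrt{nS}\to\infty$ and $\lambda\le(1-\epsilon)\lambda_+$. Then whp every solution $\hat X$ of HNN-RPCA satisfies*

$$\frac{\sum_{i=2}^4\|F_i\hat X\|_*}{\sum_{i=2}^4\|F_iX_0\|_*}\le C\lambda\sqrt{bS}\le 2C\sqrt{\frac{bS}{\rho n}}.$$

When $bS\ll\rho n$, a vanishing share of the detail survives. A larger parameter fails differently. The count in (6), applied at $\hat X$, shows that HNN-RPCA alters at most $4S/\lambda^2$ entries of $M$. For $\lambda\ge(1+\epsilon)\lambda_+$, a constant share of the outliers is therefore left untouched whp.

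**Theorem 4 (Anchored HNN-RPCA).** *Assume (A1)–(A3), and let $X_0=U\Sigma V^\top$ be a compact SVD. Let $\gamma\in(0,1]$ and $\lambda$ be deterministic sequences with*

$$\frac{9\|U\|_{2,\infty}\|V\|_{2,\infty}}{\gamma(1-\rho)}\le\lambda\le\frac{2(1-\epsilon)}{\sqrt{\rho n}}.$$

*Then whp $X_0$ is the unique solution of (1) with $R=R_\gamma$.*

For a label scene with $a\ge cn$, the left side is $O(1/(\gamma\sqrt{nS}))$. So for each fixed $\rho<1$, the choice $\gamma=C/\sqrt S$ with $C$ large gives exact recovery, whatever the boundaries are.

All proofs are in the Appendix.

## VI. Examples and Discussion

### A. A straight edge

Take an $m\times m$ image whose first $j$ columns carry $v_1$ and whose other columns carry $v_2$, with $j/m$ bounded away from $0$ and $1$. For odd $j$,

$$\theta_{\rm HNN}=(1+o(1))\frac{8\kappa S}{m},\qquad \kappa=\frac{\int_0^1(v_1-v_2)^2}{\max(v_1-v_2)^2}.\tag{8}$$

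If $\log m\ll S\ll m$, HNN therefore breaks down at $\rho^*\sim8\kappa S/m$. NN corrects every fixed density below one. So does HNN after the edge is shifted by one pixel, since then $\ell\ge cn$.

For odd $j$ we have $\ell=m/2$, so the case $\kappa=1$ shows that the constant 16 in Theorem 2 is sharp. For $S=200$ and $\kappa=1/2$, the limiting formulas give $\rho^*\approx0.57$, $0.34$ and $0.08$ at $m=256$, $1024$ and $8192$. These are evaluations, not simulations. They suggest that small test crops would not reveal the effect.

### B. A rectangle

Consider an axis-parallel rectangle on a uniform background, and suppose it meets some block in exactly one pixel. The diagonal subband then has between one and four nonzero rows, so $\ell\le4$. By (6) and Theorem 2, exact recovery is impossible once more than $64S^2$ entries are corrupted. This holds for every image size, outlier pattern and $\lambda$.

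### C. The default parameter

In our regime, the theorem in [1] uses $\lambda=8/\sqrt n$. If $\mu=o(S)$, Theorem 1 shows that this choice succeeds for fixed $\rho<1/16$ and fails for fixed $\rho>1/16$.

### D. Other filters

Fixed changes of wavelet, depth or weights do not remove the obstruction. Neither does omitting the decimation or adding a fixed multiple of NN.

**Proposition 5.** *For the straight edge with $m$ and $S$ large, suppose $X_0$ solves (1) for some $E_0$ and $\lambda$.*

*(a) Let $R=\sum_i\|\Phi_i\cdot\|_*$ come from a fixed finite bank of finitely supported spatial filters, applied periodically with fixed decimation factors. If some filter has sum zero and does not annihilate $X_0$, then $|\Omega|/(nS)\le CS/m$.*

*(b) If $j$ is odd and $R=R_\gamma$ with $\gamma\le1/3$, then $|\Omega|/(nS)\le CS(\gamma^2+1/m)$.*

By (b), the order $\gamma\asymp S^{-1/2}$ cannot be lowered when $S\ll m$ and $\rho$ is fixed.

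## VII. Conclusion

For tall images with a fixed set of continuous spectra and randomly signed outliers, one convex program on the clean image determines the breakdown density of HNN-RPCA. On label scenes, this density is governed by a perimeter where NN has an area. Anchoring the subbands to the image removes the loss for scenes with large regions. Sharp constants for growing rank, or for a bounded number of bands, are not addressed here.

## Appendix: Proofs

Write $q=1-\rho$. The symbols $o_P$ and $O_P$ denote orders in probability. By (A3), $S\le n$.

### A. Tools

Besides Hoeffding's inequality, we use four facts. The first two are from [13].

**(T1)** If $N_j$ are independent positive semidefinite $d\times d$ matrices with $\|N_j\|\le\nu$ and $\sum_j\mathbb EN_j=I$, then $\mathbb P(\|\sum_jN_j-I\|>t)\le2de^{-t^2/(3\nu)}$ for $0<t<1$.

**(T2)** Let $N\in\mathbb R^{n\times S}$ have independent centered entries bounded by $\beta$, whose variances sum to at most $\sigma^2$ in each row and column. Then $\mathbb P(\|N\|>t)\le(n+S)e^{-t^2/(2\sigma^2+2\beta t/3)}$.

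**(T3)** We have $\|N\circ(AB^\top)\|\le\|N\|\|A\|_{2,\infty}\|B\|_{2,\infty}$. To see this, apply Cauchy–Schwarz to $\sum_j(x\circ Ae_j)^\top N(y\circ Be_j)$.

**(T4)** Split $(0,1]$ into $h$ equal half-open intervals. Let $\Pi$ average over the bands $s$ for which $s/S$ lies in the same interval, and put $\mathcal L=\mathcal V+\operatorname{range}\Pi$. For fixed $h$ and large $S$, unit vectors $x\in\mathcal V$ and $y\in\mathcal L$ satisfy

$$\|x\|_\infty\le C/\sqrt S,\qquad \|(I-\Pi)x\|_\infty\le\omega_h/\sqrt S,\qquad \|y\|_\infty\le C_h/\sqrt S,$$

where $\omega_h\to0$ as $h\to\infty$. Indeed, each space consists of samples from a fixed finite-dimensional space of piecewise continuous functions. The sampled Gram matrix of a basis, divided by $S$, converges to its positive definite $L^2$ Gram matrix. A unit vector therefore has coefficients $O(S^{-1/2})$. Boundedness gives the outer bounds, and uniform continuity gives the middle one.

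### B. Proof of Theorem 1(c) and (b)

Put $\tilde U_i=F_i^\top U_i$ and $Y_0=\sum_i\tilde U_iV_i^\top$, so that $\max_i\|\tilde U_i\|_{2,\infty}^2=\mu/n$. Every subgradient satisfies $\tilde U_i=P_iYV_i$, whence $\|\tilde U_i\|_{2,\infty}\le\sqrt S\|Y\|_\infty$. By (T4), $\|V_i\|_{2,\infty}\le C/\sqrt S$. Therefore

$$\sqrt{\mu/(nS)}\le\lambda_0\le\|Y_0\|_\infty\le C\sqrt{\mu/(nS)},\tag{9}$$

which proves (c).

Since $|\Omega|=(1+o_P(1))\rho nS$, (6) excludes all $\lambda>(1+\epsilon)\lambda_+$ whp. If $\lambda_0>2\lambda_+$, it excludes every $\lambda$. We may thus assume $\lambda_0\le2\lambda_+$, so that $\lambda_0^2S\to0$.

By the minimax theorem, there is a deterministic $H$ with $\|H\|_1=1$ and

$$\lambda_0=\min_{Y\in\partial R(X_0)}\langle Y,H\rangle=\langle Y_0,H\rangle-\sum_i\|(I-U_iU_i^\top)F_iH(I-V_iV_i^\top)\|_*.$$

The last sum is at most $\|Y_0\|_\infty\le C\lambda_0$. Expanding $H$ in its entries also gives $\|\tilde U_i^\top H\|_F\le\lambda_0\sqrt S$ and $\|HV_i\|_F\le C/\sqrt S$. These three bounds control every component of $F_iH$, so $\|H\|_F\to0$.

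Any $Y$ satisfying (3) and (4) obeys

$$\lambda_0\le\langle Y,H\rangle\le\lambda\big(\langle Z,H\rangle+\|D\circ H\|_1\big).$$

The bracket does not depend on $\lambda$. It has mean $q$ and variance at most $\|H\|_F^2$. Hence $\lambda\ge\lambda_0/(q+o_P(1))$, which proves (b). ∎

### C. Two lemmas

The subgradient that attains $\lambda_0$ may have $\|W_i\|=1$, leaving no apparent room for the outliers. We first confine it to a bounded number of spectral directions. We then place the outliers in the orthogonal directions, so that the two spectral norms combine by a maximum instead of a sum.

**Lemma 6.** *For each $\eta>0$ there are constants $h$ and $\delta>0$, and a subgradient $Y^*=Y_0+\sum_iF_i^\top W_i^*$, such that the rows of $W_i^*$ lie in $\mathcal L$, $\|W_i^*\|\le1-\delta$, and $\|Y^*\|_\infty\le(1+\eta)\lambda_0$.*

*Proof.* Let $Y=Y_0+\sum_iF_i^\top W_i$ attain $\lambda_0$. Put $\Delta_i=(I-\Pi)V_i$ and

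$$W_i'=W_i\Pi(I-V_iV_i^\top)=W_i\Pi+W_i\Delta_iV_i^\top.$$

These matrices satisfy the constraints in (3) and have rows in $\mathcal L$. The resulting subgradient is

$$Y'=Y\Pi+\sum_i\big(\tilde U_i\Delta_i^\top+F_i^\top W_i\Delta_iV_i^\top\big).$$

Both $\tilde U_i$ and $F_i^\top W_i=P_iY(I-V_iV_i^\top)$ have row norms at most $\lambda_0\sqrt S$. By (T4), $\|\Delta_i\|_{2,\infty}\le\omega_h/\sqrt S$ and $\|\Delta_i\|\le\omega_h$. Averaging does not increase the largest entry, so $\|Y'\|_\infty\le(1+C\omega_h)\lambda_0$, with $C$ independent of $h$. By (9), $Y^*=(1-\delta)Y'+\delta Y_0$ works for large $h$ and small $\delta$. ∎

**Lemma 7.** *Assume (A2), (A3) and $\lambda^2\rho n\le C$. Let $Q,L$ be deterministic matrices with boundedly many orthonormal columns, such that $\|Q\|_{2,\infty}\le C\lambda\sqrt S$ and $\|L\|_{2,\infty}\le C/\sqrt S$. Let $Y^*=Y^*LL^\top$ be deterministic, with $\|Y^*\|_F\le C$ and $\|Y^*\|_\infty\le(1-\eta)q\lambda$ for a fixed $\eta>0$. Let $\mathcal T$ be the space of all $n\times S$ matrices $QA^\top+BL^\top$.*

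*Then whp no nonzero element of $\mathcal T$ is supported on $\Omega$, and there is a matrix $\Gamma$ such that:*

1. *$Q^\top\Gamma=0$ and $\Gamma L=0$;*
2. *$Y^*+\Gamma=\lambda Z$ on $\Omega$, and $|Y^*+\Gamma|\le(1-\eta/2)\lambda$ off $\Omega$;*
3. *$\|F_i\Gamma\|\le\lambda\sqrt{\rho n/k}+o_P(1)$;*
4. *$\|G^\top\Gamma\|=o_P(1)$ for each deterministic sequence $G$ with $\|G\|_F\le C$.*

*Proof.* By (A3),

$$(\lambda^2S+1/S)\log n\to0.\tag{10}$$

Let $\mathcal D(\Theta)=D\circ\Theta/q$. Let $D_p$ and $D^s$ be the diagonal matrices formed from row $p$ and column $s$ of $D/q$.

*Step 1: sampling.* The orthogonal projection onto $\mathcal T$ satisfies $\|\mathcal P_{\mathcal T}(e_pe_s^\top)\|_F^2\le C(\lambda^2S+1/S)$. Apply (T1) to the sampled outer products of these vectors, of the rows of $L$, and of the rows of $Q$. By (10) and a union bound, the quantities

$$\|\mathcal P_{\mathcal T}\mathcal D\mathcal P_{\mathcal T}-\mathcal P_{\mathcal T}\|,\qquad \max_p\|L^\top D_pL-I\|,\qquad \max_s\|Q^\top D^sQ-I\|\tag{11}$$

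are all $o_P(1)$. The first bound proves the assertion about $\mathcal T$.

*Step 2: an explicit correction.* Put

$$N=D/q-\mathbf 1\mathbf 1^\top,\qquad \Xi=\lambda Z+N\circ Y^*,\qquad \Xi_1=\Xi-\mathcal D(\Xi LL^\top).$$

The entries of $\Xi$ are independent, centered and $O(\lambda)$, with variance $O(\lambda^2\rho)$. The second moment and Hoeffding's inequality give

$$\|\Xi L\|_F=O_P(1),\qquad \|\Xi L\|_{2,\infty}=O_P(\lambda\sqrt{\log n})=o_P(\lambda\sqrt S).$$

Since $e_p^\top\Xi_1L=e_p^\top\Xi L(I-L^\top D_pL)$, (11) yields

$$\|\Xi_1L\|_F=o_P(1),\qquad \|\Xi_1L\|_{2,\infty}=o_P(\lambda\sqrt S).\tag{12}$$

The rows of $\Xi_1$ are independent. Its entries are $O(\lambda)$, because $|(\Xi LL^\top)_{ps}|\le\|\Xi\|_{2,\infty}\|L\|_{2,\infty}$. Their means are $-(\rho/q)\|L^\top e_s\|^2Y^*_{ps}$, so each column of $\mathbb E\Xi_1$ has norm $O(1/S)$. Hoeffding's inequality over the pixels gives

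$$\max_s\|Q^\top\Xi_1e_s\|=O_P(\lambda\sqrt{\log n}+1/S)=o_P(S^{-1/2}).\tag{13}$$

By (12) and (13), $\|\mathcal P_{\mathcal T}\Xi_1\|_F=o_P(1)$.

*Step 3: an exact correction.* By (11), whp there is $\Theta_1\in\mathcal T$ with $\mathcal P_{\mathcal T}\mathcal D\Theta_1=\mathcal P_{\mathcal T}\Xi_1$ and $\|\Theta_1\|_F=o_P(1)$. Write $\Theta_1=QA^\top+BL^\top$, with $B=\Theta_1L$ and $A^\top=Q^\top\Theta_1(I-LL^\top)$. Both factors have Frobenius norm $o_P(1)$. For each band $s$ and pixel $p$, the defining equation reads

$$(Q^\top D^sQ)A^\top e_s=Q^\top\Xi_1e_s-Q^\top D^sBL^\top e_s,$$

$$(L^\top D_pL)B^\top e_p=L^\top\Xi_1^\top e_p-L^\top D_pAQ^\top e_p.$$

Together with (11)–(13), these give $\|A\|_{2,\infty}=o_P(S^{-1/2})$ and $\|B\|_{2,\infty}=o_P(\lambda\sqrt S)$. Set

$$\Theta=QA^\top+(B+\Xi L)L^\top,\qquad \Gamma=\Xi-\mathcal D\Theta=\Xi_1-\mathcal D\Theta_1.$$

In each summand of $\Theta$, the largest row norms of the two factors have product $o_P(\lambda)$. In particular, $\|\Theta\|_\infty=o_P(\lambda)$. Claim 1 holds by construction. Claim 2 follows from $Y^*+\Gamma=\lambda Z+\mathcal D(Y^*-\Theta)$.

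*Step 4: spectral norms.* Since $\Gamma\perp\mathcal T$ and $\Theta\in\mathcal T$,

$$\Gamma=(I-QQ^\top)\big(\lambda Z+N\circ Y^*-N\circ\Theta\big)(I-LL^\top).$$

The matrix $F_iZ$ has $n/k$ independent centered rows, each with covariance $\rho I$ and squared norm at most $kS$. By (T1) and (A3), $\|F_iZ\|^2\le(1+o_P(1))\rho n/k$. The same argument gives $\|N\|=O_P(\sqrt{\rho n})$. Then (T3) gives $\|N\circ\Theta\|=o_P(1)$.

The squared row norms of $Y^*$ are at most $\lambda^2S$. Its squared column norms are $O(1/S)$, because $Y^*=Y^*LL^\top$. By (T2) and (10), $\|N\circ Y^*\|=o_P(1)$.

Finally, $\mathbb E\|\lambda G^\top Z\|_F^2=\lambda^2\rho S\|G\|_F^2\to0$. Taking $G=Q$ shows that $\|\Gamma-\lambda Z(I-LL^\top)\|=o_P(1)$. Claims 3 and 4 follow. ∎

### D. Proof of Theorem 1(a)

Apply Lemma 6 with $\eta=\epsilon/3$, so that $\|Y^*\|_\infty\le(1-\eta)q\lambda$. Let $L$ be an orthonormal basis of $\mathcal L$, and let $Q=[\tilde U_1,\dots,\tilde U_k]$. Each $F_iY^*$ has bounded rank and spectral norm at most one, so $\|Y^*\|_F\le C$. The remaining hypotheses of Lemma 7 follow from (9) and (T4).

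Put $Y=Y^*+\Gamma$ and $W_i=W_i^*+F_i\Gamma$. By claim 1, $U_i^\top W_i=0$ and $W_iV_i=0$. Claim 4, with $G=F_i^\top W_i^*$, gives

$$W_i^\top W_i=W_i^{*\top}W_i^*+\Gamma^\top P_i\Gamma+o_P(1)$$

in spectral norm. The first term is supported on $\mathcal L$ and the second on $\mathcal L^\perp$. By claim 3,

$$\|W_i\|\le\max\{1-\delta,1-\epsilon\}+o_P(1).$$

With claim 2, this proves (5) whp for a constant $c>0$. If the right side of (5) vanishes, then $H=\sum_iF_i^\top F_iH$ lies in $\mathcal T$ and is supported on $\Omega$. Hence $H=0$. ∎

### E. Proof of Theorem 2 and of (8)

Let $J\in\{0,1\}^{n\times r}$ contain the material indicators. Then $F_iX_0$ and $F_iJ$ have the same column space. If it is nonzero, let $\ell_i$ be the smallest support size of a nonzero vector in it. Maximizing over this space gives

$$\|U_i\|_{2,\infty}^2=\max_u\frac{\|u\|_\infty^2}{\|u\|^2}\ge\frac1{\ell_i}.$$

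The rows of $F_iJ$ belong to a fixed set of at most $r^4$ patterns. Call a pattern frequent if it occurs at least $\ell_i/r^4$ times. Fewer than $\ell_i$ rows are infrequent, so a vector orthogonal to all frequent patterns is annihilated by $F_iJ$. The frequent patterns therefore span the row space. There are finitely many possible sets of patterns, so every row is a combination of frequent ones with coefficients bounded in terms of $r$. Consequently,

$$\|F_iJx\|_\infty^2\le C\sum_{g\ \rm frequent}\langle g,x\rangle^2\le\frac{Cr^4}{\ell_i}\|F_iJx\|^2.$$

Thus $1/\ell_i\le\|U_i\|_{2,\infty}^2\le C/\ell_i$. The minimum of the $\ell_i$ is $\ell$ for HNN and $a$ for NN. Theorem 2 now follows from (9), which uses only (A1) and large $S$.

For the straight edge with odd $j$, let $w$ be the sampled difference $v_1-v_2$. The only nonzero detail subband is $F_2X_0$. Here $V_2=w/\|w\|$, and $\tilde U_2$ has $2m$ nonzero entries, each $\pm(2m)^{-1/2}$. Every subgradient satisfies $\tilde U_2^\top Y=V_2^\top$, and $\ell_1\ge cn$. Therefore

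$$\frac{\|w\|_\infty}{\sqrt{2m}\,\|w\|}\le\lambda_0\le\|Y_0\|_\infty\le\frac{\|w\|_\infty}{\sqrt{2m}\,\|w\|}+\frac{C}{m\sqrt S}.$$

Since $\|w\|^2/\|w\|_\infty^2\sim\kappa S$, (8) follows. ∎

### F. Proof of Theorem 3

Form $X'$ by giving each block the spectrum of its first pixel. This label scene has zero details and Haar perimeter at least $cn/4-b$. By Theorem 2, $\lambda_0(X')\le C/\sqrt{nS}$.

Let $f'$ be the objective for the data $X'+E_0$. The proof of Theorem 1(a) gives (5) for $f'$ at $X'$, so whp

$$f'(\hat X)-f'(X')\ge c\sum_{i=2}^4\|F_i\hat X\|_*.$$

Now $|f-f'|\le\lambda\|X_0-X'\|_1\le C\lambda bS$ everywhere, and $f(\hat X)\le f(X')$. Hence the numerator in the theorem is at most $C\lambda bS$. The denominator is at least $\|(I-P_1)X_0\|_F\ge c\sqrt{bS}$, since distinct materials are at distance at least $c\sqrt S$. ∎

### G. Proof of Theorem 4

Let $\Phi_i$ be $F_i$ stacked on $\gamma I$. The polar factor of $\Phi_iX_0$ is $\Phi_iUG_iV^\top$ for a square matrix $G_i$ with

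$$G_iG_i^\top=(U^\top P_iU+\gamma^2I)^{-1}.$$

In particular, $\|G_i\|\le1/\gamma$. The subgradient with all $W_i=0$ is

$$Y^*=\sum_i(P_i+\gamma^2I)UG_iV^\top.\tag{14}$$

It satisfies $\|Y^*\|_F\le4\sqrt{2r}$ and $\|Y^*\|_\infty\le8\|U\|_{2,\infty}\|V\|_{2,\infty}/\gamma\le\frac89q\lambda$.

Put $K_i=(I-UU^\top)P_iU$ and $K=[K_1,\dots,K_4]$, so that $\|K\|_{2,\infty}\le4\|U\|_{2,\infty}$. Let $Q'$ contain the left singular vectors of $K$ with singular values at least $\epsilon\gamma/4$. Then $Q=[U,Q']$ has orthonormal columns, and

$$\|Q\|_{2,\infty}\le C\|U\|_{2,\infty}/\gamma\le C\lambda\sqrt S,$$

where we used $\|V\|_{2,\infty}\ge S^{-1/2}$. Apply Lemma 7 with this $Q$, with $L=V$ and with $k=4$. Define

$$W_i=\begin{bmatrix}F_i\Gamma\\-\gamma^{-1}UU^\top P_i\Gamma\end{bmatrix}.$$

Then $\Phi_i^\top W_i=(I-UU^\top)P_i\Gamma$. It follows that $\sum_i\Phi_i^\top W_i=\Gamma$ and $(\Phi_iU)^\top W_i=0$. Also $W_iV=0$.

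Whp $\|F_i\Gamma\|\le1-3\epsilon/4$ for all $i$, and so $\|\Gamma\|\le2$. Since $Q^\top\Gamma=0$,

$$\|U^\top P_i\Gamma\|=\|K_i^\top(I-Q'Q'^\top)\Gamma\|\le\epsilon\gamma/2.$$

Thus $\|W_i\|\le1-\epsilon/4$, and (5) holds. If its right side vanishes, injectivity of $\Phi_i$ shows that the columns of $H(I-VV^\top)$ lie in the range of $U$. Then $H\in\mathcal T$ is supported on $\Omega$, so $H=0$. ∎

### H. Proof of Proposition 5

In both cases the operators $\Phi_i$ are uniformly bounded. A certificate (4) therefore has $\lambda^2|\Omega|\le\|Y\|_F^2\le CS$, and it remains to bound $\lambda$ from below.

(a) Let $X'$ be the periodic horizontal moving average of $X_0$ over $t$ pixels. It differs from $X_0$ on $O(mt)$ pixels.

For a filter with sum zero, $\Phi_iX'$ is $w^\top$ multiplied by a column with $O(mt)$ nonzero entries of size $O(1/t)$. Its nuclear norm is at most $C\sqrt{mS/t}$, with $C$ independent of $t$. For the filter in the hypothesis, the response to $X_0$ is constant along the edge, and its nonzero rows are multiples of $w^\top$ by numbers from a fixed finite set. Hence $\|\Phi_iX_0\|_*\ge c\sqrt{mS}$.

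For a filter with nonzero sum, the Gram matrix of $\Phi_iX_0$ is at least $cm^2S\,I$ on the span of the two spectra. Averaging changes it by $O(mtS)$. By concavity of $\operatorname{tr}(\cdot)^{1/2}$, the nuclear norm increases by at most $Ct\sqrt S$.

For a large fixed $t$ and large $m$, we obtain

$$c\sqrt{mS}\le R(X_0)-R(X')\le\langle Y,X_0-X'\rangle\le C\lambda mS.$$

So $\lambda^2\ge c/(mS)$, as required.

(b) Write $P_2U=\tilde U_2z^\top$, with $\tilde U_2$ as in Appendix E. Then $\|z\|^2\asymp1/m$. Since $YV=Y^*V$, (14) gives

$$P_2YV=\tilde U_2z^\top\Big((1+\gamma^2)G_2+\gamma^2\sum_{i\ne2}G_i\Big).$$

We have $\|z^\top G_2\|=\|z\|/\sqrt{\|z\|^2+\gamma^2}$. The terms with $i\ne2$ contribute at most $3\gamma\|z\|$, which is at most half as much for large $m$. Therefore

$$\lambda\sqrt S\ge\|P_2YV\|_{2,\infty}\ge\frac{c}{m\sqrt{\gamma^2+1/m}},$$

which proves (b). ∎
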